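\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\varepsilon}
\newcommand{\area}{\operatorname{area}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{On the Expected Size of a Persistence Diagram\\ and the Unweighted Persistence Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A persistence diagram of $n$ points in $\R^3$ can have quadratically many points, whereas a diagram of a uniform random sample has linearly many. We determine the transition between the two. If $n$ arbitrary points of the unit ball are perturbed by independent Gaussian noise of scale $\sigma\le 1$, the largest possible expected size of the \v{C}ech persistence diagram, in dimension $1$ or $2$, is
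\[
n+\min\{n^2,\ n\sigma^{-1/3},\ n^{6/7}\sigma^{-3/7}\}
\]
up to a factor $n^{o(1)}$. This can be polynomially smaller than the Delaunay triangulation from which the diagram is computed. The main step is a sharp bound for Gabriel graphs in $\R^3$. As an application, we prove a stability theorem for the expectation of the persistence kernel without any weight function.
\end{abstract}

\section{Introduction}
Topological data analysis studies a finite set $X\subset\R^3$, such as the atoms of a material, by growing balls around its points. Loops and cavities appear in the union of the balls and are later filled. The pairs of radii at which this happens form the {\em persistence diagrams} $D_1(X)$ and $D_2(X)$.

Pairs close to the diagonal are usually suppressed by a weight. Kusano \cite{Ku18} developed a theory for the expectation of the {\em persistence weighted kernel} (PWK) vector $\sum_{x\in D}w(x)k(\cdot,x)$ of \cite{KFH18}. His stability theorem allows each data point to have its own distribution, and so covers perturbed lattices. In his experiments, however, only the constant weight $w_0\equiv1$ separated a Poisson process from its Mat\'ern type II thinning. His theory excludes this weight, because it requires $w$ to vanish on the diagonal and to have bounded total mass on every diagram.

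For $w_0$ the total mass is the number of points of the diagram. This number can be of order $n^2$ \cite{EP24}, but the known extremal configurations are delicate, and measured positions are noisy. This leads to the question of how large an expected diagram can be at a given level of noise. We take arbitrary points $p_1,\dots,p_n$ in the unit ball of $\R^3$, a number $0<\sigma\le1$, and independent standard Gaussian vectors $\xi_i$, and we study
\begin{equation}\label{eq:model}
X=X(p,\sigma):=\{X_i=p_i+\sigma\xi_i\mid i=1,\dots,n\}.
\end{equation}

\subsection*{Contributions}
Put
\[
M(n,\sigma):=n+\min\{n^2,\ n\sigma^{-1/3},\ n^{6/7}\sigma^{-3/7}\}.
\]

(1) For $q\in\{1,2\}$, every $\ee>0$ and all large $n$, we prove
\[
\frac{c\,M(n,\sigma)}{\sqrt{\log n}}\ \le\ \sup_p\E|D_q(X(p,\sigma))|\ \le\ C_\ee n^\ee M(n,\sigma),
\]
uniformly in $\sigma$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bound also holds with high probability. There are thus four regimes:
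\begin{center}
\begin{tabular}{|c||c|c|c|c|}\hline
$\sigma$ & $(0,n^{-3}]$ & $[n^{-3},n^{-3/2}]$ & $[n^{-3/2},n^{-1/3}]$ & $[n^{-1/3},1]$\\ \hline
size & $n^2$ & $n\sigma^{-1/3}$ & $n^{6/7}\sigma^{-3/7}$ & $n$\\ \hline
\end{tabular}
\end{center}
These bounds cannot be obtained by counting Delaunay simplices. At $\sigma\approx n^{-2}$ the Delaunay triangulation can still be quadratic (Example \ref{ex:delaunay}), while every expected diagram has size at most $n^{5/3+o(1)}$.

(2) The upper bound comes from a deterministic theorem on graphs whose edges are nearly diameters of empty balls (Theorem \ref{thm:graph}). In particular, the Gabriel graph of $n$ points with spread $\Delta$ in $\R^3$ has $O(n\Delta^{2/3+\ee})$ edges, and the exponent $2/3$ is optimal (Corollary \ref{cor:spread}).

(3) The expectation of the unweighted Gaussian kernel vector is Lipschitz in $p$. For the uniform norm and the distance $\max_i\norm{p_i-p_i'}$, the constant is at most $C_\ee n^\ee M(n,\sigma)/\sigma$, for every bandwidth (Theorem \ref{thm:stability}).

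\subsection*{Related work}
Quadratic Gabriel graphs in $\R^3$ appear in \cite{CEGHSS94}. Edelsbrunner and Pach \cite{EP24} obtained quadratic Betti numbers from points on two linked circles. Our lower bound packs copies of their configuration and measures how much noise it tolerates. The number of features that persist over a fixed interval of radii is linear \cite{EKK}, but that result does not control features close to the diagonal. For i.i.d.\ samples and stationary processes, linear growth and limit theorems are known \cite{Ka11,HST18,DP19}. There the distribution is fixed, whereas our $p$ is arbitrary and may depend on $n$ and $\sigma$.

The model \eqref{eq:model} is that of smoothed analysis \cite{ST04}. It has been studied for convex hulls in \cite{DGGT16,HLZ23}; we know of no earlier sharp bound for persistence diagrams. Erickson showed that Delaunay triangulations with spread $\Delta$ in $\R^3$ have size $O(\Delta^3)$ \cite{Er05} and can have size $\Omega(\min\{\Delta^3,n\Delta,n^2\})$ \cite{Er03}. Averaging over noise in order to stabilize an unstable output of persistent homology was proposed in \cite{BBW20}.

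We borrow several standard devices: the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST54}, Wolff's two-ends reduction \cite{Wo95}, Minty's parametrization of a monotone relation \cite{Mi62}, a variant of Delaunay protection \cite{BDG13}, and random thinning in the manner of Clarkson and Shor \cite{CS89}.

\subsection*{Organization}
Section \ref{sec:prelim} reduces the size of a diagram to a count of critical simplices. Section \ref{sec:graph} proves the theorem on graphs. Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds, and Section \ref{sec:stability} treats stability.

\section{Preliminaries}\label{sec:prelim}
We write $|A|$ for cardinality and $B(z,r)$ for a closed ball. A number $\ee\in(0,1)$ is fixed, and $A\lesssim B$ means $A\le CB$ with $C$ depending only on $\ee$. A set is {\em $s$-separated} if its distinct points are at distance at least $s$. The {\em spread} of a finite set is its diameter divided by its smallest interpoint distance.

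\subsection{Persistence Diagram}
Let $X\subset\R^3$ have $n$ points, and let $K_t(X)$ be its \v{C}ech complex, which consists of the subsets contained in a ball of radius $t$. We denote by $D_q(X)$ the multiset of birth-death pairs $(b,d)$, $b<d$, of this filtration in dimension $q$, over a fixed field. It is also the diagram of the unions of balls. The diagram $D_0(X)$ has $n$ points, and $D_q(X)$ is empty for $q\ge3$.

An affinely independent set $\tau\subset X$ with $2\le|\tau|\le4$ has a smallest circumsphere, with center $z_\tau$ and radius $r_\tau$. We say that $X$ is in {\em general position} if all subsets of these sizes are affinely independent, their radii are distinct, and none of their spheres passes through a further point of $X$. This holds almost surely in \eqref{eq:model}.

Call $\tau$ {\em centered} if $z_\tau$ lies in the relative interior of its convex hull. Let $I_\tau$ be the set of points of $X$ strictly inside its sphere. Call $\tau$ {\em critical} if it is centered and $I_\tau=\emptyset$. Let $N_j(X)$ be the number of critical simplices of dimension $j$, and put $N=N_1+N_2+N_3$.

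\begin{proposition}[\cite{BE17}]\label{prop:morse}
Let $X$ be in general position. For $t>0$, the complex $K_t(X)$ changes only when $t=r_\tau$ for a centered simplex $\tau$. The simplices entering at that time are the sets $\tau\cup I$ with $I\subset I_\tau$.
\end{proposition}

If $I_\tau\ne\emptyset$, the entering simplices span an acyclic relative chain complex, and homology does not change. If $\tau$ is critical of dimension $j$, it causes one birth in dimension $j$ or one death in dimension $j-1$. Therefore
\begin{equation}\label{eq:morse}
|D_1(X)|=N_1(X)-(n-1),\qquad |D_2(X)|=N_3(X).
\end{equation}
The critical edges form the {\em Gabriel graph}: $ab$ is such an edge when $\inn{x-a}{x-b}>0$ for all other $x\in X$.

Critical simplices belong to the Delaunay triangulation, in which the link of each vertex embeds in a two-dimensional sphere. By Euler's formula,
\begin{equation}\label{eq:planar}
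\text{any $k$ vertices of a vertex link span at most $6k$ simplices of that link.}
\end{equation}
In particular, any $m$ points of $X$ span at most $6m^2$ critical simplices.

\subsection{Unweighted Kernel}
For a bandwidth $h>0$, the PWK vector with Gaussian kernel and weight $w_0\equiv1$ is the function
\[
V_h(D)(z):=\sum_{x\in D}\exp\bigl(-\norm{z-x}^2/2h^2\bigr),\qquad z\in\R^2.
\]
We also use the distribution function of a diagram,
\[
F_q(X;r,t):=\bigl|\{(b,d)\in D_q(X)\mid b\le r,\ d\le t\}\bigr|.
\]
With $g(u)=e^{-u^2/2h^2}$, integration in each variable gives, for $q\in\{1,2\}$,
\begin{equation}\label{eq:kernel}
V_h(D_q(X))(z)=\iint F_q(X;r,t)\,g'(r-z_1)\,g'(t-z_2)\,dr\,dt .
\end{equation}
Note that $\int|g'|=2$ for every $h$.

\section{Almost Gabriel graphs}\label{sec:graph}
An edge $ab$ of a Gabriel graph satisfies $\inn{x-a}{b-a}\le\norm{x-a}^2$ for every vertex $x$. To treat cavities as well as loops, we allow an error in this inequality. In this section a {\em cube} is a half-open cell of a fixed grid of side $s$.

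\begin{theorem}\label{thm:graph}
Let $0<s\le1$ and $1\le\nu\le s^{-2}$. Let $G$ be a graph on a set $P\subset\R^3$ of $m$ points, with edge lengths in $[1,4]$. Assume:
\begin{description}
\item[(G1)] for every edge $ab$, in either order, and every $x\in P$,
\[
\inn{x-a}{b-a}\le\norm{x-a}^2+s\norm{x-a};
\]
\item[(G2)] at most $\nu$ edges join any two cubes.
\end{description}
Then the number of edges satisfies $|G|\lesssim m\,\nu^{2/3}s^{-2/3-\ee}$.
\end{theorem}

The proof counts vertices together with three of their neighbors. Neighbors spread over a distance $L$ cannot be too close to a line (Lemma \ref{lem:triples}). Once the first neighbor is chosen, the other two have only about $L/s$ possible cubes each (Lemma \ref{lem:companions}). Once all three are chosen, the common neighbor has only about $L^{-2}$ possible cubes (Lemma \ref{lem:common}). The powers of $L$ cancel in the product.

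We will use one consequence of (G1) repeatedly. Suppose that $x,x'\in P$ satisfy $\norm{x'-x}\ge s$, and that each has a neighbor within $2s$ of a point $c$. Applying (G1) at $x$ and at $x'$ gives
\begin{equation}\label{eq:orth}
|\inn{x'-x}{c-x}|\le4\norm{x'-x}^2 .
\end{equation}

\subsection{Decomposition into stars}
Fix a power of two $\rho$ with $\rho^\ee\le1/100$, and put
\[
L_0:=\rho^2/64,\qquad\theta:=\rho^3/512.
\]
By (G2), every degree is $O(\nu s^{-3})=O(s^{-5})$. Hence we may assume $s\le L_0^2$.

We partition the edges at each vertex $a$ as follows. Let $A$ be the set of neighbors not yet used. Among all $o\in\R^3$ and all powers of two $L\in[s,L_0]$, maximize $L^{-\ee}|A\cap B(o,L)|$. The edges from $a$ to $A\cap B(o,L)$ form a {\em star} $S$, with {\em apex} $a$, center $o_S=o$ and {\em scale} $L_S=L$. Their other endpoints are its {\em leaves}. Remove the leaves from $A$ and repeat.

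The set $A$ is covered by $\lesssim1$ balls of radius $L_0$, so each step removes a fraction $\gtrsim s^\ee$ of it. The total number $m'$ of stars therefore satisfies
\begin{equation}\label{eq:stars}
m'\lesssim m\,s^{-\ee}\log(1/s).
\end{equation}
Call $S$ {\em wide} if $L_S\ge s/L_0$. A star that is not wide has $\lesssim\nu$ edges, by (G2). For a wide star, maximality shows that
\begin{equation}\label{eq:twoends}
\text{every ball of radius $\rho L_S$ contains at most $|S|/100$ leaves of $S$.}
\end{equation}

Each edge lies in two stars. We say that the one of smaller scale {\em owns} the edge, breaking ties arbitrarily. Let $k_S$ be the number of edges owned by $S$, and call $S$ {\em heavy} if it is wide and $k_S\ge|S|/4$. Since $\sum_S|S|=2|G|$, the stars with $k_S<|S|/4$ own at most half of the edges. Thus
\begin{equation}\label{eq:heavy}
|G|\lesssim m'\nu+\sum_{S\text{ heavy}}k_S .
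\end{equation}

\subsection{Three geometric lemmas}
Call a triple of points {\em $L$-good} if its pairwise distances lie in $[\rho L,2L]$ and its triangle has area at least $\theta L^3$.

\begin{lemma}\label{lem:triples}
Let $S$ be heavy. At least $k_S^3/6$ ordered triples of leaves of edges owned by $S$ are $L_S$-good.
\end{lemma}

\begin{proof}
Let $a$ be the apex and $L=L_S$. Choose four such leaves independently and uniformly. By \eqref{eq:twoends}, their pairwise distances exceed $\rho L$ with probability at least $1-6/25$. It suffices to show that in this case one of the four triples is good, since $19/100>1/6$.

Suppose that none is. Let $b_1,b_4$ be a farthest pair, let $e$ be the unit vector from $b_1$ to $b_4$, and put $t_i=\inn{b_i-a}{e}$. Number the other two points so that $t_1\le t_2\le t_3\le t_4$. All four lie within
\[
H:=2\theta L^2/\rho=\rho^2L^2/256
\]
of the line $b_1b_4$. Hence $t_{i+1}-t_i\ge\rho L/2$.

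Condition (G1) for the edge $b_ia$ and the point $b_j$ reads
\[
\inn{b_j-b_i}{a-b_j}\le s\norm{b_j-b_i}.
\]
Separating the component along $e$, we obtain
\[
(t_i-t_j)\,t_j\le2sL+8H\le\rho^2L^2/16 .
\]
For $(i,j)=(1,2)$ this gives $t_2\ge-\rho L/8$, and for $(i,j)=(4,3)$ it gives $t_3\le\rho L/8$. This contradicts $t_3-t_2\ge\rho L/2$.
\end{proof}

\begin{lemma}\label{lem:companions}
Let $S_1$ be a wide star with apex $b_1$, center $o$ and scale $L_1$, and let $s\le L\le L_1$. Consider the points $b\in P\cap B(b_1,2L)$ that are the apex of a star of scale at least $L_1$ with a leaf in $B(o,L_1)$. These points meet $\lesssim L/s$ cubes.
\end{lemma}

\begin{proof}
Let $P'$ be a maximal $s$-separated subset of these points. It suffices to bound $|P'|$. Let $W_b$ be the Voronoi cell of $b$ with respect to $P'$. Let $\Omega$ be the $4L_1$-neighborhood of the segment $b_1o$. It is convex, and $\area(\partial\Omega)\lesssim L_1$.

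We first show that
\begin{equation}\label{eq:blade}
\area(\partial(W_b\cap\Omega))\gtrsim L_1\qquad(b\in P').
\end{equation}
Take a star at $b$ as in the statement, with a leaf $a\in B(o,L_1)$. By \eqref{eq:twoends} it has a leaf $a'$ such that $v=a'-a$ satisfies $\rho L_1\le\norm v\le2L_0$. By \eqref{eq:orth}, $|\inn{v}{b-a}|\le\norm v/2$. So $a'$ is at distance at least $\norm v/2$ from the line $ab$, and the angle $aba'$ lies between $\rho L_1/8$ and $\pi/3$.

For $x\in P'\setminus\{b\}$, condition (G1) gives $\inn{x-b}{a-b}\le2\norm{x-b}^2$. This says that $b+(a-b)/4\in W_b$, and the same holds for $a'$. By convexity, $W_b$ contains a planar sector with apex $b$, radius $1/8$ and angle $\rho L_1/8$, with one side on the segment $ba$. This sector lies in $\Omega$ and has area $\gtrsim L_1$. As $W_b\cap\Omega$ is a convex body, \eqref{eq:blade} follows.

Now apply the divergence theorem to the constant field $b-b_1$ on $W_b\cap\Omega$, and sum over $b$. The outer normal of $W_b$ on its common facet with $W_{b'}$ is $(b'-b)/\norm{b'-b}$. Therefore
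\[
\sum_{\{b,b'\}}\norm{b-b'}\area(W_b\cap W_{b'}\cap\Omega)\le2L\area(\partial\Omega).
\]
Since $\norm{b-b'}\ge s$, we get
\[
\sum_{b\in P'}\area(\partial(W_b\cap\Omega))\le(1+4L/s)\area(\partial\Omega).
\]
Comparison with \eqref{eq:blade} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:common}
Let $s/L_0\le L\le L_0$, and let $(b_1,b_2,b_3)$ be $L$-good. The points of $P$ that have a neighbor in the cube of $b_j$ for each $j=1,2,3$ meet $\lesssim L^{-2}\log(1/s)$ cubes.
\end{lemma}

\begin{proof}
Let $A$ be a maximal $s$-separated subset of these points. Note that $3/4\le\norm{a-b_j}\le5$ for $a\in A$. Let $\mathbf n$ be a unit normal of the plane $b_1b_2b_3$, and put
\[
\lambda(a):=\inn{a-b_1}{\mathbf n},\qquad u:=\frac{b_2-b_1}{\norm{b_2-b_1}}.
\]
For distinct $a,a'\in A$ we write $v=a'-a$ and $e=v/\norm v$.

{\em Separation.} By \eqref{eq:orth}, the vectors $y_j=b_j-a$ satisfy
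\begin{equation}\label{eq:three}
|\inn{e}{y_j}|\le4\norm v\qquad(j=1,2,3).
\end{equation}
Consider the identity
\[
\det(y_1,y_2,y_3)\,e=\inn{e}{y_1}\,y_2\times y_3+\inn{e}{y_2}\,y_3\times y_1+\inn{e}{y_3}\,y_1\times y_2 .
\]
The determinant has absolute value at least $2\theta L^3|\lambda(a)|$, and each cross product has norm at most $10L$. Hence
\begin{equation}\label{eq:sep}
\norm v\gtrsim\max\{s,\ L^2|\lambda(a)|\}.
\end{equation}

{\em Reduction to curves.} Let $a\in A$, and let $\tilde b_1,\tilde b_2$ be neighbors of $a$ in the cubes of $b_1,b_2$. Then $s\le\norm{\tilde b_2-\tilde b_1}\le3L$, so \eqref{eq:orth} gives $|\inn{\tilde b_2-\tilde b_1}{a-\tilde b_1}|\le36L^2$. Replacing $\tilde b_j$ by $b_j$ changes this product by at most $20s$. Thus
\begin{equation}\label{eq:slab}
|\inn{u}{a-b_1}|\le\frac{36L^2+20s}{\rho L}\le\rho .
\end{equation}
Put $\zeta=1/100$. By the first inequality in \eqref{eq:slab}, we can split $A$ into $\lesssim1+s/L^2$ classes, each of diameter at most $\zeta$ and of width at most $\zeta^2\rho L/8$ in the direction $u$. Within a class, this width and \eqref{eq:three} give
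\[
|\inn vu|\le\min\Bigl\{\frac{\zeta^2\rho L}{8},\ \frac{8\norm v^2}{\rho L}\Bigr\}\le\zeta\norm v .
\]
Fix a class and a member $a_0$ of it. Let $y$ be the component of $a_0-b_1$ orthogonal to $u$. By \eqref{eq:slab}, $\norm y\ge1/2$. By \eqref{eq:three}, $|\inn{e}{a_0-b_1}|\le5\zeta$, and so $|\inn ey|\le6\zeta$. In the orthonormal basis $u$, $u'=y/\norm y$, $u''=u\times u'$, every pair in the class therefore satisfies
\begin{equation}\label{eq:curve}
|\inn eu|\le\zeta,\qquad|\inn{e}{u'}|\le12\zeta,\qquad|\inn{e}{u''}|\ge0.9 .
\end{equation}
Projecting onto $u''$ shows that the class has $\lesssim1/s$ points.

{\em A second bound for a class.} Write $\mathbf n=\alpha u'+\beta u''$. If $|\alpha|\ge1/2$, then $|\lambda(a_0)|\ge1/4$, so $|\lambda|\ge1/8$ on the class. By \eqref{eq:sep} and \eqref{eq:curve}, the class has $\lesssim L^{-2}$ points.

If $|\alpha|<1/2$, then \eqref{eq:curve} gives $|\inn{e}{\mathbf n}|\ge1/2$. By \eqref{eq:sep},
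\[
|\lambda(a)-\lambda(a')|\gtrsim\max\{s,\ L^2|\lambda(a)|\}.
\]
So the class has $\lesssim1$ points with $|\lambda|\le s$, and $\lesssim L^{-2}$ points in each dyadic range of $|\lambda|$ between $s$ and $5$.

Combining the two bounds,
\[
|A|\lesssim(1+s/L^2)\min\{1/s,\ L^{-2}\log(1/s)\}\lesssim L^{-2}\log(1/s).\qedhere
\]
\end{proof}

\subsection{The number of edges}
\begin{proof}[Proof of Theorem \ref{thm:graph}]
We count tuples $(S,b_1,b_2,b_3)$ in which $S$ is a heavy star, with apex $a$ and scale $L$, that owns the three edges $ab_j$, and $(b_1,b_2,b_3)$ is $L$-good. Let $S_j$ be the star at $b_j$ containing $ab_j$. By ownership, $L_{S_j}\ge L$. At the cost of a factor $3$, assume that $S_1$ has the smallest of the three scales.

There are $\lesssim m'\log(1/s)$ choices of $S_1$ and $L$, and they determine $b_1$. The point $a$ is a common leaf of $S_1,S_2,S_3$. So Lemma \ref{lem:companions} leaves $\lesssim(L/s)^2$ choices for the cubes of $b_2$ and $b_3$.

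Fix these data, and suppose that some tuple realizes them. Lemma \ref{lem:common}, applied to the triple of that one tuple, confines the apexes of all such tuples to $\lesssim L^{-2}\log(1/s)$ cubes. Once the cube of $a$ is chosen, (G2) leaves at most $\nu^2$ choices for the edges $ab_2$ and $ab_3$. These determine the tuple. By Lemma \ref{lem:triples},
\[
\sum_{S\text{ heavy}}k_S^3\lesssim m'\nu^2s^{-2}\log^2(1/s).
\]
H\"older's inequality gives $\sum_{S\text{ heavy}}k_S\lesssim m'(\nu/s)^{2/3}\log(1/s)$. Also $\nu\le(\nu/s)^{2/3}$, because $\nu\le s^{-2}$. Now \eqref{eq:stars} and \eqref{eq:heavy} prove the theorem with $2\ee$ in place of $\ee$, which is enough.
\end{proof}

\begin{corollary}\label{cor:spread}
If $X\subset\R^3$ is in general position and has $n$ points and spread $\Delta$, then $|D_1(X)|\le N_1(X)\lesssim n\Delta^{2/3+\ee}$. The exponent $2/3$ cannot be lowered.
\end{corollary}

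\begin{proof}
Let the smallest distance be $1$. For each power of two $r\in[1,\Delta]$, rescale the Gabriel edges with lengths in $[r,2r)$ by $1/r$. Theorem \ref{thm:graph} applies with $s=1/(2r)$ and $\nu=1$. Sum over $r$. For the last assertion, the set $Y_k$ of Section \ref{sec:lower}, slightly perturbed, has $2k+2$ points, spread $O(k^{3/2})$ and at least $(k+1)^2$ Gabriel edges.
\end{proof}

\section{Upper bound for the expected size}\label{sec:upper}
We first isolate the property that noise provides. A set $X$ in general position is {\em $(\eta,\kappa)$-protected} if, for every critical simplex $\tau$,
\[
\bigl|X\cap B(z_\tau,\ r_\tau+\min\{\eta,r_\tau\})\bigr|\le\kappa .
\]

\subsection{Protected point sets}
\begin{proposition}\label{prop:local}
Let $X$ be $(\eta,\kappa)$-protected, let $r>0$, and put $\delta=\min\{1,\sqrt{\eta/r}\}$. Let $\cT$ be a family of critical simplices with radii in $[r,2r)$, with centers in one cube of side $r$, and with $m$ vertices in total. Then
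\[
|\cT|\lesssim\kappa^4\min\{\delta^{-2},\ m\,\delta^{-2/3-\ee}\}.
\]
\end{proposition}

\begin{proof}
Rescale so that $r=1$. Each ball $B(z_\tau,r_\tau+\delta^2)$ then contains at most $\kappa$ points.

{\em Step 1: packing.} Let $\tau^\circ$ be the convex hull of $\tau$, shrunk by the factor $1/2$ about its barycenter. All barycentric coordinates on $\tau^\circ$ are at least $1/8$. Let $U_\tau$ be the $\delta/3$-neighborhood of $z_\tau+\tau^\circ$.

Write $\pi_\tau(x)=\norm{x-z_\tau}^2-r_\tau^2$, which is nonnegative on $X$. For vertices $x\in\tau$ and $x'\in\tau'$,
\[
2\inn{x-x'}{z_\tau-z_{\tau'}}=\pi_\tau(x')+\pi_{\tau'}(x)\ge0 .
\]
Suppose that some vertex $x'$ of $\tau'$ lies outside $B(z_\tau,r_\tau+\delta^2)$, so that $\pi_\tau(x')\ge2\delta^2$. Taking convex combinations, for $y\in\tau^\circ$ and $y'\in\tau'^\circ$ we obtain
\[
\norm{(z_\tau+y)-(z_{\tau'}+y')}^2\ge4\inn{y-y'}{z_\tau-z_{\tau'}}\ge\delta^2/2 .
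\]
Hence $U_\tau\cap U_{\tau'}=\emptyset$. It follows that no point belongs to more than $\kappa^4$ of the sets $U_\tau$.

Choose a longest edge $ab$ of $\tau$. Its length is at least $r_\tau\ge1$, since $z_\tau$ lies in the convex hull. Let $\omega_\tau\le4$ be the largest distance of a vertex from the line $ab$. For $s=\delta,2\delta,4\delta,\dots$, put
\[
\cT_s:=\{\tau\in\cT\mid s/2<\max\{\delta,\omega_\tau\}\le s\}.
\]
For $\tau\in\cT_s$, the volume of $U_\tau$ is $\gtrsim s\delta$. Indeed, $\tau^\circ$ contains a segment of length $1/2$, and for $s>\delta$ it contains a triangle of area $\gtrsim s$. All the sets $U_\tau$ lie in one ball of bounded radius. Therefore
\begin{equation}\label{eq:pack}
|\cT_s|\lesssim\frac{\kappa^4}{s\delta}.
\end{equation}
Summing over $s$ gives the first bound.

{\em Step 2: thin simplices give an almost Gabriel graph.} Let $s\le1/10$ and $\tau\in\cT_s$. By convexity, $z_\tau$ is within $s$ of the line $ab$, and its projection onto that line is the midpoint of $ab$. The projection of any vertex is at a distance in $[r_\tau-4s^2,r_\tau]$ from this midpoint. So $\tau=A\cup A'$, where $A\subset B(a,2s)$ and $A'\subset B(b,2s)$. Call the edges between $A$ and $A'$ {\em long}. Let $G_s$ be the graph of all long edges of members of $\cT_s$.

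A long edge $xy$ has length in $[1,4]$, and its midpoint is within $3s$ of $z_\tau$. For $x'\in X$, emptiness of the sphere gives $2\inn{x'-x}{z_\tau-x}\le\norm{x'-x}^2$. Hence $G_s$ satisfies (G1) with $6s$ in place of $s$.

Fix two cubes of side $6s$. For all $\tau\in\cT_s$ having a long edge between them, the sets $U_\tau$ lie within $O(s)$ of one segment of bounded length. This region has volume $O(s^2)$. By Step 1, $G_s$ satisfies (G2) for the grid of side $6s$ with
\[
\nu:=C_1\kappa^4s/\delta,
\]
where $C_1\ge100$ is an absolute constant.

Moreover, $|\cT_s|\lesssim|G_s|$. To see this, assume $|A|\le|A'|$ and take $x\in A$. Then $A'$ is a simplex in the Delaunay link of $x$, spanned by neighbors of $x$ in $G_s$. By \eqref{eq:planar}, there are at most $12|G_s|$ pairs $(x,A')$ of this kind. The simplex $\tau$ is either $\{x\}\cup A'$, or one of the at most two Delaunay tetrahedra on the triangle $\{x\}\cup A'$.

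{\em Step 3: the second bound.} Define $\nu$ by the same formula for every $s$. If $\nu\le(6s)^{-2}$, then $s\le1/10$, and Step 2 and Theorem \ref{thm:graph} give
\[
|\cT_s|\lesssim m(\nu/s)^{2/3}s^{-\ee/2}\lesssim\kappa^{8/3}m\,\delta^{-2/3-\ee/2}.
\]
Otherwise $s\gtrsim(\delta/\kappa^4)^{1/3}$, and \eqref{eq:pack} gives $|\cT_s|\lesssim\kappa^{16/3}\delta^{-4/3}$. The geometric mean of this bound and $|\cT_s|\le6m^2$ is $\lesssim\kappa^{8/3}m\,\delta^{-2/3}$. Finally, sum over the $O(\log(2/\delta))$ values of $s$.
\end{proof}

\begin{theorem}\label{thm:protected}
Let $X$ be an $(\eta,\kappa)$-protected set of $n$ points, with spread $\Delta$ and diameter at most $R$, where $R\ge\eta$. Then
\[
N(X)\lesssim\kappa^4(R/\eta)^\ee\,M(n,\eta/R)\log(2\Delta).
\]
\end{theorem}

\begin{proof}
The critical radii lie in $O(\log2\Delta)$ dyadic ranges $[r,2r)$ with $r\le R$. Fix one, and group its simplices according to the cell of a grid of side $r$ that contains the center. There are $O((R/r)^3)$ groups, and each point of $X$ is a vertex in $O(1)$ of them.

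If $r\le\eta$, Proposition \ref{prop:local} bounds the total by $\lesssim\kappa^4n$. Otherwise $r=\eta\delta^{-2}$, and the total is
\[
\lesssim\kappa^4(R/\eta)^\ee\min\{n\delta^{-2/3},\ (R/\eta)^3\delta^4\}.
\]
The minimum is at most $n(R/\eta)^{1/3}$. It is also at most
\[
(n\delta^{-2/3})^{6/7}\bigl((R/\eta)^3\delta^4\bigr)^{1/7}=n^{6/7}(R/\eta)^{3/7}.
\]
Together with $N(X)\le6n^2$, this proves the theorem.
\end{proof}

\subsection{Gaussian perturbations}
From now on put $T:=10\sqrt{\log n}$. The Gaussian tail bound gives
\begin{equation}\label{eq:tail}
\Pr\bigl(\max_i\norm{\xi_i}>T\bigr)\le6n^{-15}.
\end{equation}

\begin{proposition}\label{prop:gauss}
Let $n$ be large and $n^{-3}\le\sigma\le1$. With probability at least $1-n^{-3}$, the set $X(p,\sigma)$ lies in $B(0,2T)$, is $n^{-6}$-separated, and is $(\sigma/T,C\log n)$-protected, where $C$ is an absolute constant.
\end{proposition}

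\begin{proof}
The first property follows from \eqref{eq:tail}. The second fails with probability $O(n^2(n^{-6}/\sigma)^3)=O(n^{-7})$.

Put $\eta=\sigma/T$. Fix $z\in\R^3$ and $r>0$, and let $h=\min\{\eta,r\}$. Let $Z$ count the indices with $\norm{\xi_i}\le T$ and $X_i\in B(z,r+2h)$, and let $\mu=\E Z$. The homothety from $B(z,r+2h)$ onto $B(z,r)$ has ratio at least $1/3$ and moves points by at most $2\sigma/T$. At a point of $B(p_i,\sigma T)$, such a move lowers the density of $X_i$ by a factor of at most $e^3$. Therefore
\[
\sum_i\Pr(\norm{X_i-z}<r)\ge\frac{\mu}{27e^3}.
\]
For an integer $\kappa\ge1$, let $\mathcal B(z,r)$ be the event that $Z\ge\kappa$ and no $X_i$ is in the interior of $B(z,r)$. By independence,
\[
\Pr(\mathcal B(z,r))\le\min\bigl\{e^{-\mu/(27e^3)},\ (e\mu/\kappa)^\kappa\bigr\}\le e^{-c\kappa},
\]
where the last step distinguishes whether $\mu\ge\kappa/e^2$.

Take $z\in n^{-7}\Z^3\cap B(0,3T)$ and $r\in n^{-7}\Z\cap(0,3T]$. There are at most $n^{29}$ such pairs. For a suitable $\kappa=O(\log n)$, none of their events occurs, with probability at least $1-n^{-4}$.

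Assume all these properties, including $\max_i\norm{\xi_i}\le T$, and let $\tau$ be critical. Then $z_\tau\in B(0,2T)$ and $n^{-6}/2\le r_\tau\le2T$. Choose a pair as above with $\norm{z-z_\tau}\le n^{-7}$ and $n^{-7}\le r_\tau-r\le2n^{-7}$. The interior of $B(z,r)$ contains no point of $X$, and
\[
B(z_\tau,\ r_\tau+\min\{\eta,r_\tau\})\subset B(z,\ r+h+5n^{-7})\subset B(z,r+2h).
\]
So the first of these balls contains fewer than $\kappa$ points.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\ee>0$ there is $C_\ee$ such that, for all $n$, $p$ and $\sigma$ as in \eqref{eq:model},
\[
|D_1(X)|+|D_2(X)|\le N(X)\le C_\ee n^\ee M(n,\sigma)
\]
with probability at least $1-n^{-3}$. Moreover, $\E N(X)\le C_\ee n^\ee M(n,\sigma)$.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:morse}. If $n$ is bounded or $\sigma<n^{-3}$, use $N(X)\le6n^2$. Otherwise combine Proposition \ref{prop:gauss} and Theorem \ref{thm:protected}, with $R=4T$, $\eta=\sigma/T$, and $\ee/4$ in place of $\ee$. Here $R/\eta\le4T^2n^3$, $\Delta\le4Tn^6$ and $M(n,\eta/R)\le4T^2M(n,\sigma)$. The exceptional event contributes at most $6/n$ to the expectation.
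\end{proof}

\begin{example}\label{ex:delaunay}
Take the $n=2k$ points $a_i=(i/2k,0,-1/2)$ and $b_j=(0,j/2k,1/2)$, where $1\le i,j\le k$. The sphere tangent to the two lines at $a_i$ and $b_j$ has bounded radius, and all other points lie outside it at distance $\gtrsim k^{-2}$. Hence all $k^2$ edges $a_ib_j$ remain Delaunay under displacements of size $ck^{-2}$, for a small constant $c$. For $\sigma=ck^{-2}/T$, the expected Delaunay triangulation is thus quadratic. By Theorem \ref{thm:upper}, the expected diagrams of every configuration at this noise level have size $O(n^{5/3+\ee})$.
\end{example}

\section{Lower bound for the expected size}\label{sec:lower}
We use the linked circles of \cite{EP24},
\[
a(t)=(\sin t,\ 0,\ \tfrac12-\cos t),\qquad b(t)=(0,\ \sin t,\ \cos t-\tfrac12),
\]
for which
\begin{equation}\label{eq:circles}
\norm{a(t)-b(t')}^2=1+2(1-\cos t)(1-\cos t').
\end{equation}
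Let $c_0$ be a sufficiently small absolute constant. For an integer $k\ge1$, put
\[
h:=c_0k^{-3/2},\qquad\Lambda:=kh,\qquad Y_k:=\{a(ih),\,b(ih)\mid 0\le i\le k\}.
\]
These parameters satisfy $\Lambda^3=c_0^2h$. Let $\Gamma:=10\Lambda\Z^2\times3\Z$.

\begin{proposition}\label{prop:gadget}
There is an absolute constant $c_1>0$ with the following property. Let $Y$ consist of $J$ distinct translates of $Y_k$ by vectors of $\Gamma$, and possibly of further points at distance at least $3$ from them. Let $X$ be a set in general position obtained by moving each point of $Y$ by at most $c_1k^{-3}$. Then
\[
N_1(X)\ge J(k+1)^2,\qquad N_3(X)\ge Jk^2 .
\]
\end{proposition}

\begin{proof}
Consider one translate, which we may take to be $Y_k$. Let $t,t'\in[0,\Lambda]$ both lie in $h\Z$, or both in $h(\Z+\frac12)$. Let $z$ and $r$ be the center and radius of the ball with diameter $a(t)b(t')$, and put
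\[
\pi(x):=\norm{x-z}^2-r^2=\inn{x-a(t)}{x-b(t')}.
\]
Let $u\in[0,\Lambda]$ satisfy $|u-t|\ge h/2$. By \eqref{eq:circles} and $\Lambda^3=c_0^2h$,
\begin{align}
\pi(a(u))&=1-\cos(u-t)+(\cos t-\cos u)(1-\cos t')\notag\\
&=\bigl(\tfrac12+O(c_0^2)\bigr)(u-t)^2.\label{eq:power}
\end{align}
The symmetric formula holds for $b(u)$. In particular, $\pi\ge0$ on $Y_k$. If $x\in Y_k$ and $v\in\Gamma\setminus\{0\}$ is horizontal, then
\[
\pi(x+v)\ge\pi(x)+\norm v^2-4\Lambda\norm v\ge60h^2 .
\]
All remaining points of $Y$ are at distance at least $2$ from $z$, and so satisfy $\pi\ge3$.

{\em Edges.} Let $t,t'\in h\Z$. Every point of $Y$ other than $a(t),b(t')$ satisfies $\pi\ge h^2/4$. For small $c_1$, this pair therefore remains a Gabriel edge after the perturbation.

{\em Tetrahedra.} Let $t,t'\in h(\Z+\frac12)$, and let $d_Y$ be the distance to $Y$. By \eqref{eq:power}, both $d_Y(z)^2$ and the squared distances from $z$ to the four points $a(t\pm h/2)$, $b(t'\pm h/2)$ equal $r^2+h^2/8+O(c_0^2h^2)$. With $g=b(t')-a(t)$, the positions of these four points relative to $z$ are
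\[
-\tfrac12g\pm\tfrac h2\dot a(t)+O(h^2),\qquad\tfrac12g\pm\tfrac h2\dot b(t')+O(h^2).
\]
The vectors $\dot a(t),\dot b(t'),g$ are within $O(c_0)$ of the standard basis. If $\norm y=h/8$, one of them has an inner product with $y$ of absolute value at least $\norm y/2$. Hence one of the four points $x$ satisfies $\inn{x-z}{y}\ge h\norm y/8-O(h^3)$. It follows that
\[
d_Y(z+y)^2\le d_Y(z)^2+\frac{h^2}{64}-\frac{h^2}{32}+O(c_0h^2)\le d_Y(z)^2-\frac{h^2}{100}.
\]
We have $|d_X-d_Y|\le c_1k^{-3}=c_1h^2/c_0^2$. So for small $c_1$, the function $d_X$ has a local maximum in the interior of $B(z,h/8)$. These $Jk^2$ balls are disjoint.

A local maximum lies in the interior of the convex hull of its nearest points, since otherwise some direction increases all the distances to them. In general position it is therefore the center of a critical tetrahedron.
\end{proof}

\begin{theorem}\label{thm:lower}
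There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\sigma\le1$, some $p\in B(0,1)^n$ satisfies
\[
\E|D_q(X(p,\sigma))|\ge\frac{c\,M(n,\sigma)}{\sqrt{\log n}}\qquad(q=1,2).
\]
\end{theorem}

\begin{proof}
Put $\eta=\sigma T$. With a small absolute constant $c_2$, let
\[
k:=\bigl\lfloor c_2\min\{n,\ \eta^{-1/3},\ (n\eta^3)^{-1/7}\}\bigr\rfloor .
\]
Then $M(n,\sigma)=O(Tn(k+1))$. It suffices to find $p$ with $\E|D_q|=\Omega(n(k+1))$.

If $k<7$, take all $p_i=0$. For i.i.d.\ points with a bounded density in $\R^3$, the expected first and second Betti numbers of the \v{C}ech complex at a radius of order $n^{-1/3}$ are $\Theta(n)$ \cite{Ka11}. They bound the sizes of the diagrams from below, and these sizes are invariant under scaling.

If $k\ge7$, put $\ell=\eta k^3/c_1$ and $J=\lfloor n/(2k+2)\rfloor$. For small $c_2$ we have $\ell\le1/100$ and $J\ge n/(4k+4)$. The number of sets $\ell(Y_k+v)$, $v\in\Gamma$, contained in $B(0,1/2)$ is
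\[
\Omega(\ell^{-3}\Lambda^{-2})=\Omega(\eta^{-3}k^{-8}).
\]
For small $c_2$ this is at least $J$, because $\eta^{-3}k^{-7}\ge c_2^{-7}n$. Let $p$ consist of $J$ of these sets, with the remaining points on the unit sphere.

By \eqref{eq:tail}, with probability at least $1/2$ no point moves by more than $\eta=\ell c_1k^{-3}$. On this event, Proposition \ref{prop:gadget} and \eqref{eq:morse} give
\[
|D_1|\ge J(k+1)^2-n\ge nk/8,\qquad|D_2|\ge Jk^2\ge nk/8.\qedhere
\]
\end{proof}

\section{Stability of the expectation without a weight}\label{sec:stability}
Removing one point can change the pairing of many births and deaths. We first show that its effect on the distribution function $F_q$ is controlled by critical simplices alone. For $x\in X$, let $\chi(x)$ be the number of critical simplices containing $x$, plus the number of centered simplices $\tau$ with $I_\tau=\{x\}$. These are exactly the simplices that are critical for one of $X$ and $X\setminus\{x\}$ but not for the other.

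\begin{proposition}\label{prop:delete}
For $X$ in general position, $x\in X$ and $q\in\{1,2\}$,
\[
\sup_{r,t}|F_q(X;r,t)-F_q(X\setminus\{x\};r,t)|\le C(1+\chi(x)),
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
The relative chain complex of $(K_t(X),K_t(X\setminus\{x\}))$ is spanned by the simplices containing $x$. At $t=0$ its homology has dimension $1$. By Proposition \ref{prop:morse}, the generators entering at $t=r_\tau$ span an acyclic quotient complex, except in two cases: $x\in\tau$ and $I_\tau=\emptyset$, or $I_\tau=\{x\}$. In these cases one generator enters. So the total dimension of the relative homology never exceeds $1+\chi(x)$.

By the long exact sequence, the maps $H_j(K_t(X\setminus\{x\}))\to H_j(K_t(X))$ have kernels and cokernels of dimension at most $1+\chi(x)$. For $r\le t$, let $\beta_j^{r,t}$ be the rank of $H_j(K_r)\to H_j(K_t)$. Its values for the two sets both exceed the rank of $H_j(K_r(X\setminus\{x\}))\to H_j(K_t(X))$ by a number in $[0,1+\chi(x)]$. Hence they differ by at most $1+\chi(x)$.

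For $t\ge0$, let $b_j(t)$ and $d_j(t)$ count the births and deaths in dimension $j$ up to time $t$. Then $b_0(t)=|X|$ and $b_j(t)-d_j(t)=\beta_j^{t,t}$. For $j\ge1$, the sum $b_j(t)+d_{j-1}(t)$ counts the critical $j$-simplices of radius at most $t$. By induction on $j$, deleting $x$ changes $b_j$ and $d_j$ by $O(1+\chi(x))$. Finally, $F_q(X;r,t)$ equals $b_q(r)-\beta_q^{r,t}$ if $r\le t$, and $d_q(t)$ if $r>t$.
\end{proof}

\begin{theorem}\label{thm:stability}
Let $p,p'\in B(0,1)^n$, $0<\sigma\le1$ and $q\in\{1,2\}$. Put $X=X(p,\sigma)$ and $X'=X(p',\sigma)$. For every $\ee>0$,
\[
\sup_{r,t}\bigl|\E F_q(X;r,t)-\E F_q(X';r,t)\bigr|\le C_\ee n^\ee\,\frac{M(n,\sigma)}{\sigma}\max_i\norm{p_i-p_i'}.
\]
For every $h>0$, the norm $\norm{\E V_h(D_q(X))-\E V_h(D_q(X'))}_\infty$ is at most four times the right-hand side.
\end{theorem}

\begin{proof}
We may assume $n\ge2$. Let $N'(X)$ count the centered simplices with $|I_\tau|=1$. Then $\sum_i\chi(X_i)\le4N(X)+N'(X)$. Keep each point independently with probability $1/2$. Each simplex counted by $N'$ becomes critical with probability at least $2^{-5}$. Conditionally on the retained indices, Theorem \ref{thm:upper} applies to the retained points. As $M$ increases with $n$,
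\begin{equation}\label{eq:influence}
\E\sum_i(1+\chi(X_i))\lesssim n^{\ee/2}M(n,\sigma).
\end{equation}

Fix $r,t$, abbreviate $F=F_q(\,\cdot\,;r,t)$, and put $f(p)=\E F(X(p,\sigma))$. Since $F$ is bounded, we may differentiate the Gaussian density under the integral. The vector $\xi_i$ has mean zero and is independent of $X\setminus\{X_i\}$, so
\[
\nabla_{p_i}f=\sigma^{-1}\E\bigl[\xi_i\,(F(X)-F(X\setminus\{X_i\}))\bigr].
\]
By Proposition \ref{prop:delete},
\[
\sum_i\norm{\nabla_{p_i}f}\le\frac C\sigma\,\E\Bigl[\max_i\norm{\xi_i}\sum_i(1+\chi(X_i))\Bigr].
\]
The inner sum is always $O(n^4)$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the event $\max_i\norm{\xi_i}>T$ contributes $O(1)$ to the expectation. On its complement we use \eqref{eq:influence}. Thus $\sum_i\norm{\nabla_{p_i}f}\lesssim n^\ee M(n,\sigma)/\sigma$ throughout the convex set $B(0,1)^n$.

Integrating along the segment from $p$ to $p'$ proves the first assertion. The second follows from \eqref{eq:kernel}.
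\end{proof}

\section{Conclusion}
We have determined the largest expected size of a persistence diagram of a point set in $\R^3$ under Gaussian noise, at every noise level $\sigma\le1$ and up to a factor $n^{o(1)}$. Noise at the scale $n^{-1/3}$ of the mean spacing makes the diagrams of every configuration nearly linear in size, and polynomially smaller noise does not. From that scale on, the expected unweighted kernel vector, divided by $n$, is Lipschitz with constant $n^{o(1)}/\sigma$. So in this model the short-lived features used in \cite{Ku18} can be kept without losing stability of the expectation.

We have not removed the factor $n^{o(1)}$, and we do not claim that the Lipschitz constant in Theorem \ref{thm:stability} is optimal. The proof of Theorem \ref{thm:graph} is specific to $\R^3$, and we leave the exponents in higher dimensions open.

\end{document}
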